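\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of convergence for higher-order Laplacian dynamics on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative group interactions on a hypergraph lead to polynomial systems whose coefficients are Metzler tensors. Suppose that these tensors are irreducible and annihilate a common positive vector. A theorem of Cui, Zhang, Jiang, Jard\'on-Kojakhmetov and Cao states that nonnegative solutions are then bounded and approach the ray through that vector, and that positive solutions do not tend to the origin. Their proof rests on a nonsmooth invariance principle. This paper gives a short, self-contained proof whose central step is one Taylor inequality, taken backward in time. It requires only that the tensors be weakly irreducible as a family. For signed hypergraphs with this connectivity and with layers of even order, we recover their bipartite consensus theorem. In the same setting, the inequality also shows that every solution tends to a bipartite consensus or to zero, and always to zero if the hypergraph is structurally unbalanced.
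\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{aplacian} dynamics are the basic model of agreement in a network. On a strongly connected graph with nonnegative weights, all agents converge to one value. When negative weights are allowed, Altafini's model \cite{altafini} produces two opposite values if the graph is structurally balanced, and the value zero otherwise.

Interactions within groups call for hypergraphs, on which the Laplacian matrix becomes a tensor and the dynamics become polynomial. Metzler-tensor systems with a nonzero Perron-eigenvalue are studied in \cite{metzler}. Consensus corresponds to the eigenvalue zero, which is treated by Cui, Zhang, Jiang, Jard\'on-Kojakhmetov and Cao \cite{cui}. Their main result is convergence to a ray of equilibria, on uniform \cite[Proposition~1]{cui} and non-uniform \cite[Theorem~1]{cui} hypergraphs. Their consensus theorems follow from it. The proof differentiates a nonsmooth Lyapunov function, applies the extended invariance principle of \cite{alvarez}, and analyzes a separate error system to exclude the origin.

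General consensus theory offers other routes. Moreau \cite{moreau} treats linear time-varying systems by applying a trapping estimate $n-1$ times. Lin, Francis and Maggiore \cite{lin} treat nonlinear systems by nonsmooth analysis. Angeli and Sontag \cite{angeli} combine a max-type function with strong monotonicity and invariance of limit sets, for translation-invariant systems. Closest in spirit to the present paper is Haskovec \cite{haskovec}, who uses only calculus for linear switching networks. He passes the maximal value from node to node, by an induction along paths over nested sets of times. More recently, an entropy function and LaSalle's principle have been applied to a related tensor system under detailed balance \cite{memory}.

The arguments based on the largest coordinate face a common obstacle. When several agents share the largest value, some of them may have zero velocity, so the maximum can have zero forward derivative away from consensus. One then needs an invariance argument or an induction through the network. The obstacle disappears if one looks backward. A \emph{single} maximal agent with negative velocity shows that the maximum was larger a moment earlier, and connectivity supplies such an agent at every nonnegative state other than consensus.

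The paper makes two contributions. First, we turn this observation into a proof of the main result of \cite{cui}, for uniform and non-uniform hypergraphs at once and under weaker connectivity. The proof uses existence and uniqueness for Lipschitz differential equations, Taylor's formula and the Bolzano--Weierstrass theorem. It needs no invariance principle, no derivative of a nonsmooth function, no comparison theorem and no induction along paths. Second, for weakly irreducible signed hypergraphs with layers of even order, the same argument covers all initial states and the structurally unbalanced case, which are left open in \cite{cui}. Remark~\ref{rem:credit} identifies the ingredients taken from earlier work.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors hold in every component. For a tuple $J=(j_1,\dots,j_r)\in[n]^r$, put $|J|=r$ and $x_J=x_{j_1}\cdots x_{j_r}$. We write $j\in J$ if $j$ occurs in $J$.

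\section{Preliminaries on tensors and connectivity}

Fix $k\ge2$. For $r=1,\dots,k-1$, let $A_r$ be a real tensor of order $r+1$ and dimension $n$, with entries $a_{iJ}$, where $i\in[n]$ and $J\in[n]^r$. The vector $A_rx^r$ has components
\[
(A_rx^r)_i=\sum_{|J|=r}a_{iJ}x_J .
\]
A sum over $J$ without further indication runs over all tuples with $1\le|J|\le k-1$. A nonzero entry $a_{iJ}$ represents a hyperedge through which the group $J$ acts on agent $i$, and $A_r$ is a \emph{layer} of the hypergraph. Layers may be zero. The hypergraph is uniform if only one layer is nonzero.

An entry is \emph{diagonal} if $J=(i,\dots,i)$. A tensor is \emph{Metzler} if all its other entries are nonnegative. It is \emph{irreducible} if, for every nonempty proper subset $I\subset[n]$, it has an entry $a_{iJ}\ne0$ with $i\in I$ and with all members of $J$ outside $I$. We need less than this.

\begin{definition}\label{def:weak}
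The family $(A_r)$ is \emph{weakly irreducible} if, for every nonempty proper subset $I\subset[n]$, some layer has an entry $a_{iJ}\neq0$ with $i\in I$ and with at least one member of $J$ outside $I$.
\end{definition}

For one tensor this is the usual notion of weak irreducibility \cite{fgh}. A family is weakly irreducible as soon as one of its layers is irreducible.

\section{Metzler systems with a ray of equilibria}\label{sec:main}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=A_{k-1}x^{k-1}+\dots+A_2x^2+A_1x .
\end{equation}

\begin{assumption}\label{ass}
The tensors $A_r$ are Metzler and form a weakly irreducible family. There is a vector $x^*>\mathbf 0$ such that $A_r(x^*)^r=\mathbf 0$ for every $r$.
\end{assumption}

In \cite{cui}, each tensor that appears is an irreducible Metzler tensor, and the tensors have a common Perron-eigenvector for the eigenvalue zero. Such an eigenvector is a positive vector $x^*$ with $A_r(x^*)^r=\mathbf 0$, so Assumption~\ref{ass} holds.

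Put $y_i=x_i/x_i^*$ and $w_{iJ}=a_{iJ}x^*_J/x^*_i$. Then $\dot y_i=\sum_Jw_{iJ}y_J$, and $\sum_{|J|=r}w_{iJ}=0$ for each $r$. Hence \eqref{eq:sys} becomes
\begin{equation}\label{eq:y}
\dot y_i=F_i(y):=\sum_J w_{iJ}\bigl(y_J-y_i^{|J|}\bigr).
\end{equation}
The diagonal terms of this sum vanish identically, so we discard them, and all remaining weights are nonnegative. Thus \emph{for $y\ge\mathbf 0$, every term of $F_i(y)$ is nonpositive if $y_i$ is a largest coordinate, and nonnegative if $y_i$ is a smallest one.}

\begin{lemma}\label{lem:cube}
Let $0\le m\le M$. A solution of \eqref{eq:y} that starts in the cube $[m,M]^n$ exists for all $t\ge0$ and stays in the cube.
\end{lemma}

\begin{proof}
Let $P$ truncate each coordinate to $[m,M]$. Since $F\circ P$ is globally Lipschitz, the equation $\dot u=F(Pu)$ with $u(0)=y(0)$ has a solution for all $t\ge0$. Whenever $u_i>M$, the $i$th coordinate of $Pu$ is a largest one, so $\dot u_i\le0$. Therefore $u_i$ never exceeds $M$. Likewise, it never falls below $m$. Hence $Pu=u$, and $u=y$ by uniqueness.
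\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Consider \eqref{eq:sys} under Assumption~\ref{ass}. Every point $\alpha x^*$, $\alpha\ge0$, is an equilibrium. Let $x(0)\ge\mathbf 0$, and let $m$ and $M$ be the smallest and largest of the ratios $x_i(0)/x_i^*$. Then the solution exists and satisfies $mx^*\le x(t)\le Mx^*$ for all $t\ge0$, and
\[
\lim_{t\to\infty}x(t)=\alpha x^*\quad\text{for some }\alpha\in[m,M].
\]
In particular, $\alpha>0$ if $x(0)>\mathbf 0$.
\end{thm}

\begin{proof}
The equilibria are visible in \eqref{eq:y}, and Lemma~\ref{lem:cube} gives existence and the bounds. Applied from each later time, the lemma also shows that $\mu(t)=\max_iy_i(t)$ is nonincreasing. Let $\alpha\in[m,M]$ be its limit.

Since $\ddot y$ is a polynomial in $y$, it is bounded. By Taylor's formula, there is a constant $C$ such that, for all $i$ and $0<h\le t$,
\begin{equation}\label{eq:key}
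\mu(t-h)\ge y_i(t-h)\ge y_i(t)-hF_i(y(t))-Ch^2 .
\end{equation}
Let $z$ be a limit point of $y(t)$ as $t\to\infty$. Its largest coordinate is $\alpha$. Put $I=\{i:z_i=\alpha\}$. For $i\in I$ and fixed $h$, pass to the limit in \eqref{eq:key} along a sequence with $y(t)\to z$. This gives $\alpha\ge\alpha-hF_i(z)-Ch^2$. Dividing by $h$ and letting $h\to0$, we obtain
\begin{equation}\label{eq:sign}
F_i(z)\ge0\qquad\text{for every }i\in I .
\end{equation}

Suppose that $I\ne[n]$. Weak irreducibility gives a weight $w_{iJ}>0$ with $i\in I$ and with some $j\in J$ satisfying $0\le z_j<\alpha$. Then $z_J<\alpha^{|J|}$. So one term of $F_i(z)$ is negative and none is positive, contrary to \eqref{eq:sign}. Hence $\alpha\mathbf 1$ is the only limit point of the bounded solution $y$, and $x(t)\to\alpha x^*$.
\end{proof}

Theorem~\ref{thm:main} contains all the assertions of \cite[Theorem~1]{cui}, and \cite[Proposition~1]{cui} is the case of a single layer. Global attractivity in both statements refers to the nonnegative orthant. Example~\ref{ex:odd} shows that it can fail outside.

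\begin{remark}\label{rem:credit}
The ratios $x_i/x_i^*$ and the sign of the velocity at a maximal ratio are already used in \cite{metzler,cui}. The truncation in Lemma~\ref{lem:cube} is a standard device. The passage from \eqref{eq:key} to \eqref{eq:sign} is a version of the classical reasoning behind Barbalat's lemma \cite{farkas} and the fluctuation lemma \cite{hhg}. The simplification comes from applying it backward, to all maximal coordinates of one limit point. Since \eqref{eq:sign} holds on the whole of $I$, one hyperedge leaving $I$ ends the proof, and no trajectory through $z$ has to be studied.
\end{remark}

\begin{remark}
If some layer is irreducible, as in \cite{cui}, then $\alpha>0$ for every nonzero $x(0)\ge\mathbf 0$. Indeed, let $Z=\{i:y_i(1)=0\}$. For $i\in Z$, the function $y_i$ has a minimum at $t=1$, so $0=F_i(y(1))=\sum_Jw_{iJ}y_J(1)$. Every $J$ with $w_{iJ}>0$ therefore meets $Z$. By irreducibility, $Z$ is empty or equals $[n]$. The latter is impossible, because by uniqueness a nonzero solution never reaches the origin. Thus $x(1)>\mathbf 0$, and Theorem~\ref{thm:main} applies from time $1$.
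\end{remark}

\section{Consensus on signless hypergraphs}

Let $B_1,\dots,B_{k-1}$ be the adjacency tensors of a weighted directed hypergraph, with entries $b_{iJ}$. Following \cite[Definitions~3 and~4]{cui}, put $L_r=D_r-B_r$, where $D_r$ is diagonal with entries $\sum_{|J|=r}|b_{iJ}|$. The higher-order Laplacian dynamics $\dot x=-\sum_rL_rx^r$ are
\begin{equation}\label{eq:lap}
\dot x_i=H_i(x):=\sum_J\bigl(b_{iJ}x_J-|b_{iJ}|\,x_i^{|J|}\bigr).
\end{equation}

\begin{cor}\label{cor:cons}
Let the tensors $B_r$ be nonnegative and form a weakly irreducible family. If $x(0)>\mathbf 0$, then the solution of \eqref{eq:lap} stays positive and tends to $\alpha\mathbf 1$ for some $\alpha>0$.
\end{cor}

\begin{proof}
The tensors $-L_r$ satisfy Assumption~\ref{ass} with $x^*=\mathbf 1$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The weaker connectivity matters in practice. If every hyperedge of a layer consists of three or more distinct nodes, that layer is never irreducible, as the set $I=[n]\setminus\{j\}$ shows. By contrast, every undirected hypergraph that is connected in the ordinary sense satisfies Definition~\ref{def:weak}.
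\end{remark}

\section{Bipartite consensus on signed hypergraphs}

We now allow weights of both signs.

\begin{assumption}\label{ass:even}
The family $(B_r)$ is weakly irreducible, and every nonzero layer has even order. Thus $|J|$ is odd whenever $b_{iJ}\ne0$.
\end{assumption}

\begin{definition}[cf.\ {\cite[Definition~5]{cui}}]
A vector $\sigma\in\{-1,1\}^n$ is a \emph{faction vector} if $\sgn b_{iJ}=\sigma_i\sigma_J$ whenever $b_{iJ}\ne0$. The hypergraph is \emph{structurally balanced} if it has a faction vector, and \emph{structurally unbalanced} otherwise.
\end{definition}

The gauge transformation of \cite{altafini,cui} gives the following statement, which contains \cite[Proposition~2 and Theorem~2]{cui}.

\begin{cor}
Consider \eqref{eq:lap} under Assumption~\ref{ass:even}, and let $\sigma$ be a faction vector. If $\sigma_ix_i(0)>0$ for all $i$, then each $x_i$ keeps its sign, and $x(t)\to\alpha\sigma$ for some $\alpha>0$.
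\end{cor}

\begin{proof}
Since $|J|$ is odd, the variables $y_i=\sigma_ix_i$ satisfy $\dot y_i=\sum_J|b_{iJ}|(y_J-y_i^{|J|})$. Apply Corollary~\ref{cor:cons}.
\end{proof}

Inequality \eqref{eq:key} does not depend on the Metzler structure. We can therefore drop the conditions on balance and on the initial state.

\begin{thm}\label{thm:signed}
Consider \eqref{eq:lap} under Assumption~\ref{ass:even}. For every $x(0)\in\mathbb R^n$, the solution exists for all $t\ge0$, and $\|x(t)\|_\infty$ is nonincreasing. The solution converges either to $\mathbf 0$ or to $\alpha\sigma$, where $\alpha>0$ and $\sigma$ is a faction vector. The origin is globally asymptotically stable if and only if the hypergraph is structurally unbalanced.
\end{thm}

\begin{proof}
If $|x_i|=\|x\|_\infty>0$ and $s=\sgn x_i$, then, because $|J|$ is odd,
\begin{equation}\label{eq:signed}
sH_i(x)=\sum_J\bigl(s\,b_{iJ}x_J-|b_{iJ}|\,\|x\|_\infty^{|J|}\bigr),
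\end{equation}
and every term is nonpositive. The proof of Lemma~\ref{lem:cube} thus applies to each cube $[-M,M]^n$. So the solution is global, and $\mu(t)=\|x(t)\|_\infty$ is nonincreasing, with a limit $\alpha\ge0$. If $\alpha=0$, then $x(t)\to\mathbf 0$.

Let $\alpha>0$, and let $z$ be a limit point of $x(t)$. Put $I=\{i:|z_i|=\alpha\}$ and $\sigma_i=\sgn z_i$. For $i\in I$, use \eqref{eq:key} with $\sigma_ix_i$ in place of $y_i$ and $\sigma_iH_i$ in place of $F_i$. As before, the limit gives $\sigma_iH_i(z)\ge0$. Hence all terms in \eqref{eq:signed} vanish at $z$:
\[
\sigma_ib_{iJ}z_J=|b_{iJ}|\,\alpha^{|J|}\qquad\text{for all }i\in I\text{ and all }J .
\]
When $b_{iJ}\ne0$, this forces every member of $J$ to lie in $I$, and $\sgn b_{iJ}=\sigma_i\sigma_J$. By weak irreducibility, $I=[n]$. So $z=\alpha\sigma$, and $\sigma$ is a faction vector. As this holds for every limit point, $|x_i(t)|\to\alpha>0$ for all $i$. By continuity, each $x_i$ eventually has constant sign, so $x(t)$ converges.

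Finally, the origin is always stable because $\mu$ is nonincreasing. If there is no faction vector, it attracts every solution. If $\sigma$ is a faction vector, then $\sigma$ is a nonzero equilibrium, so the origin does not attract every solution.
\end{proof}

\begin{remark}
For graphs, Theorem~\ref{thm:signed} is Altafini's dichotomy \cite{altafini}. The analysis of equality in \eqref{eq:signed} parallels the description by Hu and Qi \cite{huqi} of the null vectors of Laplacian and signless Laplacian tensors.
\end{remark}

\section{Examples}

The first example shows why the direction of time matters.

\begin{example}
Take the directed cycle $\dot y_1=y_2-y_1$, $\dot y_2=y_3-y_2$, $\dot y_3=y_1-y_3$. At $y=(2,2,1)^\top$, the velocity is $(0,-1,1)^\top$. The right derivative of $\mu$ is $0$, although the state is not a consensus. The left derivative is $-1$. Thus the step from $\dot V_m=0$ to consensus in the proof of \cite[Proposition~1]{cui} needs information about all maximal indices, not just one. Inequality \eqref{eq:sign} supplies this information.
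\end{example}

The second shows that neither the orthant in Theorem~\ref{thm:main} nor the even order in Theorem~\ref{thm:signed} can be omitted.

\begin{example}\label{ex:odd}
The system $\dot x_1=x_2^2-x_1^2$, $\dot x_2=x_1^2-x_2^2$ has the form \eqref{eq:lap}, with one irreducible nonnegative layer of order three. The sum $S=x_1+x_2$ is conserved, and $d=x_1-x_2$ satisfies $\dot d=-2Sd$. The solution is unbounded whenever $S<0$ and $d(0)\ne0$.
\end{example}

\section{Conclusions}

We have proved the convergence theorem of \cite{cui} from the invariance of cubes and one backward Taylor inequality. The proof covers all nonnegative solutions for any weakly irreducible family of Metzler tensors with a common positive null vector. For weakly irreducible signed hypergraphs with layers of even order, it describes the possible limits of all solutions, whether or not the hypergraph is balanced. The argument is qualitative. Convergence rates, and the non-polynomial interactions also considered in \cite{cui}, are not treated here.

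\end{document}
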